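# The UMD constant gives the optimal rate for split equality problems in Bochner spaces

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper asks how fast a split equality problem can be solved when its two sides keep their own data and exchange $n$ messages. We construct a splitting algorithm for couplings with values in any UMD Banach space. Each step solves an equilibrium problem on one side, and no operator norm is needed. For weakly compact convex constraints, the residual is at most $\beta\|Ax^*\|/n$, where $\beta$ is the UMD constant and $(x^*,y^*)$ is any solution. In $L^p([0,1];X)$, with $X$ separable and $1<p<\infty$, we prove that no deterministic method has a smaller asymptotic constant, even with unlimited local computation and messages of any finite length. Hence the rate $O(1/n)$ is attainable there if and only if $X$ is a UMD space. In $L^p[0,1]$ the optimal constant is $\max\{p-1,1/(p-1)\}$.

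*Keywords:* split equality; equilibrium problem; UMD space; Burkholder function; Peaceman–Rachford method; communication complexity

*Classification:* 47J25, 46B09, 60G42, 90C25, 68Q11

## 1. Introduction

Throughout, $E_1$, $E_2$ and $Y$ are real Banach spaces, $C\subset E_1$ and $Q\subset E_2$ are nonempty closed convex sets, $A\colon E_1\to Y$ and $B\colon E_2\to Y$ are bounded linear operators, and $1<p<\infty$. The split equality problem (SEP), introduced in Hilbert spaces by A. Moudafi in [19], is to

$$(1.1)\qquad \text{find } (x,y)\in\Gamma:=\{(x,y)\in C\times Q: Ax=By\}.$$

Its data belong to two sides, $(C,A)$ and $(Q,B)$, which interact only through $Y$. They may represent two subdomains of a PDE or two players of a game. In the projection method of C. L. Byrne and A. Moudafi [8],

$$(1.2)\qquad \begin{aligned} x_{n+1}&=P_C(x_n-\gamma_nA^*(Ax_n-By_n)),\\ y_{n+1}&=P_Q(y_n+\gamma_nB^*(Ax_n-By_n)),\end{aligned}$$

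each side works on its own data and then passes a vector of $Y$ to the other.

L. O. Jolaoso and O. T. Mewomo in [15] took $C$ and $Q$ to be common solution sets of equilibrium, inclusion and fixed point problems. They combined inertial and viscosity terms with a stepsize free of operator norms, and observed numerically that inertia reduces the number of iterations. Their convergence theorem contains no rate. We ask how far the number of exchanges between the sides can be reduced by any device, and which property of $Y$ decides the answer.

In Hilbert spaces, a residual of order $1/n$ is attained by averaging the Peaceman–Rachford or Douglas–Rachford iteration, see [17], [13], [9]. Lower bounds in related Hilbert space models were proved by Y. Arjevani and O. Shamir in [2] and by J. Park and E. K. Ryu in [20]. Communication bounds for convex problems in terms of the dimension appear in [5], [16], [25].

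In Banach spaces, split problems are usually studied under uniform convexity and smoothness assumptions, see [22], [24]. Ordinary acceleration does not give the order $1/n$ there. On balls of $\ell^p$, $2<p<\infty$, the best dimension-free rate for smooth convex minimization is $n^{-1-2/p}$, see [12]. Applied to a squared residual, this gives only $n^{-1/2-1/p}$.

**1.1 Exchanges between the two sides.** To measure the difficulty of (1.1) we take $E_1=E_2=Y$ and $A=B=I$.

**Definition 1.1.** Let $Y$ be separable. An *instance* is a pair $C,Q$ of intersecting closed convex subsets of the unit ball of $Y$. One side knows only $C$, and the other only $Q$. In an *$n$-message protocol* they send $n$ messages alternately, beginning with the side of $C$. Each message is a natural number, given by an arbitrary function of the sender's set and the earlier messages. The sides then output $x\in C$ and $y\in Q$, each as a function of its own set and the messages. Put

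$$e_n(Y):=\inf_{\text{protocols}}\ \sup_{\text{instances}}\|x-y\|.$$

A natural number can encode finitely many vectors with any prescribed accuracy. The definition therefore covers every deterministic iterative method that tolerates arbitrarily small rounding of the transmitted vectors. There is no restriction on memory or local work, and no span condition.

**1.2 UMD spaces.** A *difference sequence* in $Y$ is a sequence $d_1,\dots,d_k$ of $Y$-valued random variables on a finite probability space, adapted to a filtration with $\mathcal F_0$ trivial, such that $\mathbb E(d_j\mid\mathcal F_{j-1})=0$. Write $\|d\|_p=(\mathbb E\|d\|^p)^{1/p}$.

**Definition 1.2.** Let $\beta_k(Y)$ be the least constant such that all difference sequences in $Y$ satisfy

$$\Big\|\sum_{j=1}^k(-1)^jd_j\Big\|_p\le\beta_k(Y)\Big\|\sum_{j=1}^kd_j\Big\|_p .$$

These constants are nondecreasing in $k$. If $\beta_\infty(Y):=\sup_k\beta_k(Y)$ is finite, then $Y$ is a *UMD space*.

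Inserting zero differences produces arbitrary signs, so $\beta_\infty(Y)$ is the usual UMD constant for the exponent $p$, see [14, Section 4.2].

The paper makes two contributions.

- We construct an algorithm in which each message consists of one vector and one affine function on $Y$. If $Y$ is a UMD space and $C,Q$ are weakly compact, its residual is at most $\beta_\infty(Y)\|Ax^*\|/n$ for every $(x^*,y^*)\in\Gamma$. It also treats coupled equilibrium problems, and a regularized version converges strongly when $E_1,E_2$ are uniformly convex (Corollary 3.5).
- For every separable Banach space $X\ne\{0\}$ we prove (Theorem 3.9) that
$$\lim_{n\to\infty}n\,e_n\big(L^p([0,1];X)\big)=\beta_\infty(X).$$
Thus the UMD property is exactly what the rate $O(1/n)$ requires in these spaces. Uniform convexity and uniform smoothness together do not suffice.

The idea is as follows. If a common point of $C$ and $Q$ is random and the sides alternately announce its conditional expectation, the announcements form a martingale lying alternately in $C$ and $Q$. The difference of the two sides' averages is a martingale transform divided by $n$. Martingales of announcements are familiar from game theory and agreement protocols, see [3], [1].

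To obtain a deterministic method we use D. L. Burkholder's special functions [6], [7]. These were applied to online learning by D. J. Foster, A. Rakhlin and K. Sridharan in [11]. J. Sherman's area convexity [23] is a related way of obtaining the order $1/n$, up to logarithms of the dimension, for $\ell^\infty$ problems. Our lower bound uses a countable form of round elimination [18].

## 2. Preliminaries

We collect the tools used in Section 3. We write $L^p(X)=L^p([0,1];X)$ and use the convention $\infty-j=\infty$.

**Lemma 2.1** ([6], [14]). *Let $X$ be a Banach space.*

- (i) *If $X$ is a UMD space, it is reflexive. If $X$ is separable and reflexive, so is $L^p(X)$.*
- (ii) $\beta_k(L^p(X))=\beta_k(X)$ *for* $1\le k\le\infty$.
- (iii) $\beta_\infty(\mathbb R)=p^*-1$, *where* $p^*=\max\{p,p/(p-1)\}$.

Part (ii) is immediate from Fubini's theorem.

**Lemma 2.2** ([10]). *Let $D$ be a nonempty subset of a Banach space $E$, and let $K(v)\subset E$ be weakly compact for each $v\in D$. If $\operatorname{conv}\{v_1,\dots,v_r\}\subset\bigcup_iK(v_i)$ for every finite subset $\{v_1,\dots,v_r\}$ of $D$, then $\bigcap_{v\in D}K(v)\ne\emptyset$.*

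The next lemma is a form of Burkholder's construction, see [7]. We prove it because we also need finite horizons. Fix $4\le N\le\infty$ with $\beta:=\beta_N(Y)<\infty$. For $z,w\in Y$ and integers $k\ge0$ put

$$(2.1)\qquad U_k(z,w):=\sup\ \mathbb E\Big(\Big\|w+\sum_{j=1}^k(-1)^jd_j\Big\|^p-\beta^p\Big\|z+\sum_{j=1}^kd_j\Big\|^p\Big),$$

where the supremum is over all difference sequences. Taking $d_{k+1}=0$ gives $U_k\le U_{k+1}$. Put $U_\infty:=\lim_kU_k$.

**Lemma 2.3.** *Let $1\le k\le N-2$ and $z,w,s\in Y$. Then*

- (i) $\|w\|^p-\beta^p\|z\|^p\le U_k(z,w)\le\beta^p\|w\|^p-\|z\|^p$;
- (ii) $U_k(z,\cdot)$ *is convex and continuous;*
- (iii) $z\mapsto U_k(z,s-z)$ *is concave and continuous;*
- (iv) $U_{k-1}(z,z-s)\le U_k(z,s-z)$.

PROOF: Let $k$ be finite. We have

$$(2.2)\qquad U_k(z,w)=\sup\{\mathbb E\,U_{k-1}(z+d,d-w): d\text{ finitely valued},\ \mathbb Ed=0\}.$$

Indeed, conditioning on $\mathcal F_1$ gives "$\le$". Attaching a nearly optimal difference sequence to each value of $d$ gives "$\ge$". In particular,

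$$U_k(z,s-z)=\sup\{\mathbb E\,U_{k-1}(\zeta,\zeta-s):\zeta\text{ finitely valued},\ \mathbb E\zeta=z\}.$$

Thus $z\mapsto U_k(z,s-z)$ is the concave envelope of $z\mapsto U_{k-1}(z,z-s)$. This gives (iv) and the concavity in (iii). By (2.1), $U_k(z,\cdot)$ is a supremum of convex functions.

The lower bound in (i) is $U_0\le U_k$. For the upper bound put $a=(z-w)/2$. Since $\beta_{k+2}(Y)\le\beta$, we have $U_{k+2}(0,0)\le0$. Each $U_j$ is invariant under $(z,w)\mapsto(-z,-w)$. Apply (2.2) first with $d=\pm a$ and then with $d=\pm(z+w)/2$, the two signs being equally likely. We get

$$0\ge U_{k+2}(0,0)\ge U_{k+1}(a,a)\ge\tfrac12U_k(z,w)+\tfrac12U_k(-w,-z).$$

Hence $U_k(z,w)\le-U_0(-w,-z)$, which proves (i).

When $N=\infty$, these inequalities, and the convexity and concavity, pass to the limit $k\to\infty$. Finally, a convex or concave function that is bounded on bounded sets is continuous. □

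We also need a combinatorial lemma. In the *game of depth $h\ge1$*, a *play* is a sequence $\pi\in\mathbb N^h$, and a *node* is a sequence of length less than $h$. Let $\pi|i$ denote the first $i$ entries of $\pi$. It is understood to be empty for $i\le0$ and equal to $\pi$ for $i\ge h$.

Player I owns the nodes of odd length. Player II owns those of even length, including the empty root. A *strategy* assigns a natural number to each node of its player. A play $\pi$ *follows* a strategy if $\pi_{i+1}$ is the number assigned to $\pi|i$ whenever that player owns $\pi|i$. A pair of strategies determines exactly one play following both.

**Lemma 2.4.** *Suppose that the players send $h$ messages alternately, beginning with Player I, and that each message is a natural number determined by the sender's strategy and the earlier messages. Then some sequence of $h$ messages is produced by pairs of strategies that determine infinitely many different plays.*

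PROOF: We use induction on $h$. For $h=1$, Player I owns no node, so the message is constant and the claim holds.

Let $h>1$. For a strategy $\sigma$ of Player I, let $\sigma^c$ be its restriction to the nodes beginning with $c$. This is a strategy for the owner of the root in a game of depth $h-1$. We claim that, for some $c$, every such strategy equals $\sigma^c$ for a strategy $\sigma$ whose first message is $c$. Otherwise, choose an exception $\tau_c$ for each $c$, and define $\sigma$ by $\sigma^c=\tau_c$ for all $c$. If $c$ is the first message of this $\sigma$, we contradict the choice of $\tau_c$.

Fix such a $c$. Player I extends each strategy in the smaller game to one with first message $c$. Player II extends each strategy by assigning $c$ to the root and $1$ to the other new nodes. The remaining $h-1$ messages satisfy the hypothesis for the smaller game, with the players interchanged. The induction hypothesis completes the proof. □

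## 3. Main results

We first state and analyze the algorithm, and then prove its optimality. For the algorithm we assume the following.

- (a) $\Gamma\neq\emptyset$, $4\le N\le\infty$ and $\beta:=\beta_N(Y)<\infty$. In a UMD space we may take $N=\infty$.
- (b) $F\colon C\times C\to\mathbb R$ satisfies the conditions below, and $G\colon Q\times Q\to\mathbb R$ satisfies their analogues on $Q$:
  - (L1) $F(u,u)=0$ for all $u\in C$;
  - (L2) $F(u,v)+F(v,u)\le0$ for all $u,v\in C$;
  - (L3) $\{u\in C:F(u,v)\ge r\}$ is weakly compact for all $v\in C$ and $r\in\mathbb R$;
  - (L4) $F(u,\cdot)$ is convex for all $u\in C$.

For the plain SEP with weakly compact $C$ and $Q$, take $F=G=0$.

Let $(C_t,A_t,F_t)$ be $(C,A,F)$ for even $t$ and $(Q,B,G)$ for odd $t$. Put $\lambda_0=1$, $\lambda_t=2$ for $t\ge1$, and $W_t:=U_{N-2-t}$.

**Algorithm 3.1.** *Set $s_{-1}=0$ and $\ell_{-1}\equiv0$. For $t=0,1,\dots$ with $t\le N-3$, the side holding $C_t$ performs the following steps.*

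*Step 1: Find $u_t\in C_t$ such that $s_t:=\lambda_tA_tu_t-s_{t-1}$ satisfies*

$$(3.1)\qquad W_t(A_tv,s_t-A_tv)\le\ell_{t-1}(A_tv)+\lambda_tF_t(u_t,v),\quad\forall v\in C_t.$$

*Step 2: Choose a continuous affine function $\ell_t\colon Y\to\mathbb R$ such that*

$$(3.2)\qquad W_t(z,s_t-z)\le\ell_t(z),\quad\forall z\in Y,$$

$$(3.3)\qquad \ell_t(A_tv)\le\ell_{t-1}(A_tv)+\lambda_tF_t(u_t,v),\quad\forall v\in C_t,$$

*and send $(s_t,\ell_t)$ to the other side.*

*Output: For $n\ge1$, put $\alpha_{n,0}=\alpha_{n,n}=1$ and $\alpha_{n,t}=2$ for $0<t<n$. After $n$ messages the sides can output*

$$x_n=\frac1n\sum_{t\le n,\ t\text{ even}}\alpha_{n,t}u_t,\qquad y_n=\frac1n\sum_{t\le n,\ t\text{ odd}}\alpha_{n,t}u_t .$$

**Remark 3.2.** The weights in each sum add up to $n$, so $x_n\in C$ and $y_n\in Q$. The algorithm uses neither $\|A\|$, $\|B\|$ nor a bound on a solution. Step 1 is an equilibrium problem involving the data of one side only. We count exchanges, and make no claim about the cost of the local steps.

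We first show that these steps can be performed.

**Lemma 3.3.** *Let $0\le t\le N-3$. If $t\ge1$, suppose that $W_{t-1}(z,s_{t-1}-z)\le\ell_{t-1}(z)$ for all $z\in A_t(C_t)$. Then there exist $u_t$ and $\ell_t$ satisfying (3.1)–(3.3). In particular, Algorithm 3.1 is well defined.*

PROOF: For $u,v\in C_t$ put

$$\Phi(u,v):=W_t(A_tv,\lambda_tA_tu-s_{t-1}-A_tv)-\ell_{t-1}(A_tv)-\lambda_tF_t(u,v).$$

We have $\Phi(v,v)\le0$. For $t=0$ this follows from $W_0(z,0)\le0$. For $t\ge1$ and $z=A_tv$, it follows from Lemma 2.3 (iv), since

$$W_t(z,z-s_{t-1})\le W_{t-1}(z,s_{t-1}-z)\le\ell_{t-1}(z).$$

By Lemma 2.3 (ii) and (L3), $\Phi(\cdot,v)$ is weakly lower semicontinuous on $C_t$. Since $W_t(A_tv,\cdot)$ is bounded below, (L3) also shows that $K(v):=\{u\in C_t:\Phi(u,v)\le0\}$ is weakly compact.

By Lemma 2.3 (iii) and (L4), $\Phi(u,\cdot)$ is concave. Hence every convex combination $u=\sum_i\mu_iv_i$ of points of $C_t$ satisfies

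$$\sum_i\mu_i\Phi(u,v_i)\le\Phi(u,u)\le0,$$

so $u\in K(v_i)$ for some $i$. Lemma 2.2 gives $u_t\in\bigcap_vK(v)$, which is (3.1).

Now consider the following nonempty convex subsets of $Y\times\mathbb R$:

$$\{(z,r):r<W_t(z,s_t-z)\},\qquad\{(A_tv,r):v\in C_t,\ r\ge\ell_{t-1}(A_tv)+\lambda_tF_t(u_t,v)\}.$$

The first is open, and they are disjoint by (3.1). A closed hyperplane therefore separates them. It is not vertical, because the first set projects onto $Y$. So it is the graph of a continuous affine function $\ell_t$, which satisfies (3.2) and (3.3). □

Next we obtain the basic estimate.

**Theorem 3.4.** *Under (a) and (b), for every integer $1\le n\le N-3$ and every $(x,y)\in\Gamma$,*

$$(3.4)\qquad n^p\|Ax_n-By_n\|^p+n\big(F(x,x_n)+G(y,y_n)\big)\le\beta^p\|Ax\|^p .$$

PROOF: Put $z=Ax=By$. Let $v_j=x$ for even $j$ and $v_j=y$ for odd $j$, so that $A_jv_j=z$. Lemma 2.3 (i), (3.2), (3.3) and (L2) give

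$$(3.5)\qquad \|s_t-z\|^p-\beta^p\|z\|^p\le\ell_t(z)\le-\sum_{j=0}^t\lambda_jF_j(v_j,u_j).$$

The recursion for $s_t$ yields

$$(3.6)\qquad s_t=\sum_{j=0}^t(-1)^{t-j}\lambda_jA_ju_j,\qquad \tfrac12(s_n-s_{n-1})=(-1)^nn(Ax_n-By_n).$$

By the convexity of $\|\cdot\|^p$, and by (3.5) for $t=n-1$ and $t=n$,

$$n^p\|Ax_n-By_n\|^p\le\tfrac12\|s_n-z\|^p+\tfrac12\|z-s_{n-1}\|^p\le\beta^p\|z\|^p-\sum_{j=0}^n\alpha_{n,j}F_j(v_j,u_j).$$

By (L4), the last sum is at least $n(F(x,x_n)+G(y,y_n))$. □

**Corollary 3.5.** *Let $Y$ be a UMD space, $N=\infty$ and $\Gamma\ne\emptyset$.*

- (i) *If $C,Q$ are weakly compact and $F=G=0$, then $\|Ax_n-By_n\|\le\beta_\infty(Y)\|Ax^*\|/n$ for every $(x^*,y^*)\in\Gamma$.*
- (ii) *Assume (b). Suppose that some $(x^*,y^*)\in\Gamma$ and $\mu\ge0$ satisfy the multiplier condition*
$$F(x^*,x)+G(y^*,y)\ge-\mu\|Ax-By\|,\quad\forall(x,y)\in C\times Q.$$
*Then $\|Ax_n-By_n\|=O(1/n)$ and $|F(x^*,x_n)+G(y^*,y_n)|=O(1/n)$.*
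- (iii) *Let $E_1,E_2$ be uniformly convex, and let $0<\kappa_n\to\infty$ with $\kappa_n/n^p\to0$. For each $n$, let $(x_n,y_n)$ be the output after $n$ messages of a separate run in which $F$ and $G$ are given by $(u,v)\mapsto\kappa_n(\|v\|^2-\|u\|^2)/n$. Then $\|Ax_n-By_n\|=O(\kappa_n^{1/p}/n)$, and $(x_n,y_n)$ converges strongly to the minimizer of $\|x\|^2+\|y\|^2$ on $\Gamma$.*

PROOF: Part (i) is (3.4). In (ii), $r_n:=n\|Ax_n-By_n\|$ satisfies $r_n^p\le\beta^p\|Ax^*\|^p+\mu r_n$, so $(r_n)$ is bounded. Both conclusions follow from this, (3.4) and the multiplier condition.

For (iii), give $E_1\times E_2$ the uniformly convex norm $(\|x\|^2+\|y\|^2)^{1/2}$. Let $(x^*,y^*)$ be the point of least norm of the closed convex set $\Gamma$. By (3.4),

$$n^p\|Ax_n-By_n\|^p+\kappa_n\|(x_n,y_n)\|^2\le\beta^p\|Ax^*\|^p+\kappa_n\|(x^*,y^*)\|^2 .$$

This proves the residual bound and gives $\limsup_n\|(x_n,y_n)\|\le\|(x^*,y^*)\|$. Since the residual tends to zero, every weak cluster point lies in $\Gamma$ and hence equals $(x^*,y^*)$. Weak convergence and the bound on the norms imply strong convergence, by uniform convexity. □

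We now turn the algorithm into a protocol.

**Lemma 3.6.** *If $Y$ is separable and reflexive, then $e_n(Y)\le\beta_{n+3}(Y)/n$ for all $n\ge1$.*

PROOF: The sets of an instance are weakly compact. Run Algorithm 3.1 with $N=n+3$, $A=B=I$ and $F=G=0$, rounding each message as follows.

Fix $\delta>0$ and countable dense subsets of $Y$ and of the space $Y^*\times\mathbb R$ of continuous affine functions. The convex functions $W_t(z,\cdot)$, $\|z\|\le1$, are uniformly bounded on bounded sets, hence uniformly Lipschitz on bounded sets. So the sender can choose $\tilde s_t$ and $\tilde\ell_t$ in the dense subsets such that

$$\|\tilde s_t-s_t\|\le\delta,\qquad W_t(z,\tilde s_t-z)\le\tilde\ell_t(z)\le\ell_t(z)+\delta\quad\text{for }\|z\|\le1 .$$

The receiver uses this pair in place of $(s_t,\ell_t)$, which Lemma 3.3 permits.

For $z\in C\cap Q$, (3.3) now gives $\ell_t(z)\le t\delta$. Hence $\|s_t-z\|^p\le\beta^p+n\delta$ for $t\le n$. Each identity in (3.6) holds with an error of norm at most $n\delta$. Therefore

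$$n\|x_n-y_n\|\le(\beta^p+n\delta)^{1/p}+n\delta .$$

Let $\delta\to0$. □

For the lower bound, we use a martingale to build functionals that detect which player is responsible for the first difference between two plays.

**Lemma 3.7.** *Let $Y=L^p(X)$, $m,n\ge1$ and $0<\varepsilon<\beta_m(X)/(n+m-1)$. There exist unit vectors $z_\pi\in Y$ and functionals $\varphi_\pi\in Y^*$ of norm at most $1$, indexed by $\pi\in\mathbb N^{n+1}$, and numbers $\theta_0>\theta_1+\varepsilon$, with the following property. If $\pi\ne\rho$ and their longest common initial segment has length $t$, then*

$$\varphi_\pi(z_\rho)=\begin{cases}\theta_0,& t\text{ even},\\ \theta_1,& t\text{ odd}.\end{cases}$$

PROOF: Put $L=n+m-1$. Choose a difference sequence $d_1,\dots,d_m$ in $X$ with

$$\Big\|\sum_jd_j\Big\|_p=1,\qquad b:=\Big\|\sum_j(-1)^jd_j\Big\|_p>L\varepsilon .$$

By duality there is an $\mathcal F_m$-measurable $X^*$-valued variable $g$ with $\|g\|_{p/(p-1)}=1$ such that the numbers $c_j:=\mathbb E\langle g,d_j\rangle$ satisfy $\sum_j(-1)^jc_j=b$.

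Generate the atoms of $\mathcal F_1,\dots,\mathcal F_m$ successively from independent uniform variables $\omega_1,\dots,\omega_m$. We may then write $g=g(\omega_1,\dots,\omega_m)$ and $d_j=d_j(\omega_1,\dots,\omega_j)$, where $d_j$ has mean zero in its last argument.

On $[0,1]$ choose mutually independent random variables as follows: a variable $\kappa$, uniform on the $L$ integers $1-m,\dots,n-1$, and uniform variables $\omega_{j,\nu}$ for $1\le j\le m$ and all finite sequences $\nu$ of natural numbers. Put

$$\omega_j^\pi:=\omega_{j,\pi|(\kappa+j)},\qquad z_\pi:=\sum_{j=1}^md_j(\omega_1^\pi,\dots,\omega_j^\pi),\qquad\varphi_\pi:=(-1)^\kappa g(\omega_1^\pi,\dots,\omega_m^\pi),$$

where $\varphi_\pi$ acts on $Y$ by integration. Given $\kappa$, the variables $\omega_1^\pi,\dots,\omega_m^\pi$ are independent and uniform. Hence $\|z_\pi\|=1$ and $\|\varphi_\pi\|\le1$.

Let $\pi,\rho,t$ be as in the statement, so that $0\le t\le n$. Condition on $\kappa=k$. If $k+j\le t$, the first $j$ arguments belonging to $\pi$ and $\rho$ coincide, so the $j$th term of $z_\rho$ contributes $(-1)^kc_j$ to the pairing with $\varphi_\pi$. If $k+j>t$, then $\omega_j^\rho$ is independent of all the other arguments involved, so this term contributes zero. Since $t-j\le n-1$, we obtain

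$$\varphi_\pi(z_\rho)=\theta_t:=\frac1L\sum_{j=1}^mc_j\sum_{k=1-m}^{t-j}(-1)^k,$$

with empty sums equal to zero. For $1\le t\le n$ we have $t-j\ge1-m$, and therefore

$$\theta_t-\theta_{t-1}=\frac1L\sum_{j=1}^m(-1)^{t-j}c_j=(-1)^t\frac bL .$$

Thus $\theta_t$ alternates between $\theta_0$ and $\theta_1=\theta_0-b/L$. □

**Lemma 3.8.** *If $X\ne\{0\}$ is separable, then for all $m,n\ge1$,*

$$e_n(L^p(X))\ge\frac{\beta_m(X)}{n+m-1}.$$

PROOF: Take $\varepsilon$, $z_\pi$ and $\varphi_\pi$ as in Lemma 3.7. For strategies $\sigma$ of Player I and $\tau$ of Player II in the game of depth $n+1$, put

$$C_\sigma:=\overline{\operatorname{conv}}\{z_\rho:\rho\text{ follows }\sigma\},\qquad Q_\tau:=\overline{\operatorname{conv}}\{z_\rho:\rho\text{ follows }\tau\}.$$

Both sets contain $z_\pi$, where $\pi$ is the play determined by $\sigma$ and $\tau$. So they form an instance.

Fix an $n$-message protocol and $\delta>0$. Let Player I replace the output $x$ by a finite convex combination $x'$ of vectors $z_\rho$, with $\rho$ following $\sigma$, such that $\|x-x'\|\le\delta$. Let Player II choose $y'$ in the same way. The finite list of plays used by each player depends only on that player's strategy and the $n$ messages.

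Let the sender of the $n$th message append its list to that message. Let the other player send its list as message $n+1$. These messages can still be encoded by natural numbers. By Lemma 2.4, one sequence of messages occurs with infinitely many plays. It fixes both finite lists. Hence some pair $\sigma,\tau$ determines a play $\pi$ that belongs to neither list.

A play $\rho\ne\pi$ following $\sigma$ must leave $\pi$ at a node of Player II, which has even length. Thus $\varphi_\pi(x')=\theta_0$. Similarly, $\varphi_\pi(y')=\theta_1$. On this instance,

$$\|x-y\|\ge\varphi_\pi(x'-y')-2\delta>\varepsilon-2\delta .$$

Let $\delta\to0$ and $\varepsilon\uparrow\beta_m(X)/(n+m-1)$. □

We can now prove the main theorem.

**Theorem 3.9.** *Let $X\ne\{0\}$ be a separable real Banach space, $1<p<\infty$ and $Y=L^p([0,1];X)$. Then*

$$(3.7)\qquad \lim_{n\to\infty}n\,e_n(Y)=\beta_\infty(X)\in[1,\infty].$$

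*In particular, $e_n(Y)=O(1/n)$ if and only if $X$ is a UMD space. If $X$ is reflexive, whether UMD or not, then for every $n\ge1$,*

$$(3.8)\qquad \frac{\beta_n(X)}{2n}\le e_n(Y)\le\frac{7\beta_n(X)}n .$$

PROOF: Lemma 3.8 gives $\liminf_nn\,e_n(Y)\ge\beta_m(X)$ for every $m$. Hence $\liminf_nn\,e_n(Y)\ge\beta_\infty(X)$, which proves (3.7) when $\beta_\infty(X)=\infty$.

If $X$ is reflexive, Lemmas 2.1 and 3.6 give $n\,e_n(Y)\le\beta_{n+3}(X)\le\beta_\infty(X)$. Since UMD spaces are reflexive, (3.7) holds in the remaining case as well.

The lower bound in (3.8) is Lemma 3.8 with $m=n$. For the upper bound, let $M=\sum_{j\le n+3}d_j$ be the sum of a difference sequence. Conditional expectations are contractions, so $\|\sum_{j\le n}d_j\|_p\le\|M\|_p$ and $\|d_j\|_p\le2\|M\|_p$. Therefore $\beta_{n+3}(X)\le\beta_n(X)+6\le7\beta_n(X)$. □

## 4. Examples

We make the algorithm explicit in two cases, and then exhibit a space in which the order $1/n$ fails.

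**Example 4.1.** Let $Y$ be a Hilbert space and $p=2$. By orthogonality, $\beta=1$ and $U_k(z,w)=\|w\|^2-\|z\|^2$. For $A=B=I$ and $F=G=0$, conditions (3.1)–(3.3) hold with

$$u_t=P_{C_t}s_{t-1},\qquad\ell_t(z)=\|s_t\|^2-2\langle s_t,z\rangle .$$

Algorithm 3.1 is then the Peaceman–Rachford method started at $P_C0$, with trapezoidal averaging. Lemma 3.6 and Lemma 3.8 with $m=1$ give

$$e_n(L^2[0,1])=\frac1n\quad\text{for every }n\ge1 .$$

The problem of [15] contains all these instances, since projections are quasi-nonexpansive. So no choice of inertial parameters, and no other protocol, can guarantee a smaller residual after $n$ messages.

**Example 4.2.** Let $Y=L^p[0,1]$, $N=\infty$ and $\beta=p^*-1$. For $a,b\in\mathbb R$ put

$$h_1(a,b)=|b|^p-\beta^p|a|^p,\qquad h_2(a,b)=p\Big(1-\frac1{p^*}\Big)^{p-1}(|b|-\beta|a|)(|a|+|b|)^{p-1}.$$

Burkholder computed the function $h=U_\infty$ of the space $\mathbb R$, see [6], [7]. For $p\ge2$, it equals $h_1$ where $|b|\le\beta|a|$ and $h_2$ elsewhere. For $p<2$, the two formulas are interchanged. The function

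$$W(z,w)=\int_0^1h(z(r),w(r))\,dr$$

inherits the properties that Lemma 2.3 gives for $k=\infty$. Our analysis uses only these properties, so $W$ may replace every $W_t$ in Algorithm 3.1. The resulting method attains the optimal asymptotic rate

$$e_n(L^p[0,1])\sim\frac1n\max\Big\{p-1,\frac1{p-1}\Big\}.$$

For instance, the optimal worst-case residual in both $L^4$ and $L^{4/3}$ is asymptotic to $3/n$.

**Example 4.3.** G. Pisier and J. Bourgain constructed superreflexive spaces that are not UMD spaces, see [4], [21]. After passing to a separable subspace and renorming, we obtain such a space $X$ that is uniformly convex and uniformly smooth. Then $Y=L^2([0,1];X)$ has both properties, but $n\,e_n(Y)\to\infty$ by Theorem 3.9.

**Remark 4.4.** Algorithm 3.1 works in every UMD space. Its optimality is proved only in Bochner spaces and among deterministic protocols. Some restriction on the space is necessary: if $\dim Y<\infty$, then $e_n(Y)=0$ for $n\ge2$, because one side can send a fine finite net of its set and the other can name a point of it.
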